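\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\dfR}{\mathrm{df}_{\rm R}}
\newcommand{\trace}{\mathrm{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
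\newcommand{\T}{\top}
\newcommand{\cS}{\mathcal{S}}

\title{Monotonicity of Predictive Model Degrees of Freedom\\ by Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictive model degrees of freedom of Luan, Lee and Zhu measures the complexity of a regression procedure through its predictions at new points. For least squares, they proved that it increases strictly with each added variable up to the interpolation threshold, and that for isotropic features it decreases afterwards. We prove both statements by refitting the fitted values of the smaller model with the larger model. This operation is a product of three matrices, and comparing its two bracketings shows that one procedure is an orthogonal projection of the other. The proof uses no inversion formula, matrix factorization, induction or optimality property of least squares. It gives the exact gap in both regimes, and below the threshold it allows a singular feature covariance.
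\end{abstract}

\section{Introduction}\label{sec:intro}

Models that interpolate their training data can differ greatly in how well they predict, as the double descent curve of \citet{belkin} shows. The classical degrees of freedom \citep{efron} cannot register this difference, since it equals the sample size $n$ for all of them. \citet{luan} therefore introduced the \emph{predictive model degrees of freedom} $\dfR$, which is based on prediction at a random test point. Their main theorem on least squares (Theorem 4.1 there) states that $\dfR$ is strictly increasing along nested subsets of at most $n$ variables. Their Theorems 4.2--4.4 compute the increment, treat nested column spaces, and reverse the inequality beyond $n$ variables for isotropic features. The proofs add one variable at a time. Below the threshold they invert a partitioned Gram matrix, split off a Schur complement of the covariance and complete a square. Above it they apply the Sherman--Morrison formula.

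The underlying fact that an extra regressor cannot lower the variance of an ordinary least squares prediction is classical. See \citet{walls}, and \citet[Chapter 1]{miller} for a proof by Cholesky factorization. The simplest earlier argument we know is that of \citet[proof of Theorem 1]{chen}. They invoke the minimum-norm property of the pseudoinverse to write the prediction variance as a constrained minimum, and observe that a new variable adds a constraint. The main theorem follows quickly from this. On both sides of the threshold, \citet{mckelvey} and \citet{transtrum} obtained analogous monotonicity results for the spectral norm of the pseudoinverse.

Our proof needs no extremal characterization. Let $\bX$ be the design matrix of the larger model, and let $\bL_1$ and $\bL_2$ send the response to the coefficients of the smaller and the larger model. Then
\[
\bL_2(\bX\bL_1)=(\bL_2\bX)\bL_1 .
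\]
Both bracketed factors are orthogonal projections. Below the threshold the one on the right is the identity, so $\bL_1$ is a projection of $\bL_2$. Above the threshold the one on the left is the identity, so $\bL_2$ is a projection of $\bL_1$. The two monotonicity theorems are then instances of Pythagoras' theorem.

Neither projection relation is new by itself. The first is a case of the projection step in the proof of the Gauss--Markov theorem by \citet{freedman}, and after transposition it is the row-deletion formula of \citet[Theorem 3.1(b)]{shen}. The second is the standard description of the minimum-norm interpolant, which also appears in Section 7 of \citet{luan}. Our contribution is to read both from one product and to derive all four theorems from it.

Section \ref{sec:df} recalls the definition of $\dfR$. Section \ref{sec:mono} contains the complete proof of monotonicity in each regime, and Section \ref{sec:disc} compares it with the argument of \citet{chen}. The two companion theorems are proved in the appendix.

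\section{The Predictive Model Degrees of Freedom}\label{sec:df}

We observe a response $\by\in\R^n$ and $d$ variables, with columns $\bx_{(1)},\dots,\bx_{(d)}\in\R^n$. For $\cS\subseteq\{1,\dots,d\}$, write $\bX_\cS=(\bx_{(j)})_{j\in\cS}$. Of the standing assumptions in \citet{luan}, we need only the following two.
\begin{enumerate}
\item[A1.] The test point $\bx_*$ is independent of the training data and has mean zero and covariance $\bSigma$.
\item[A2.] Each design matrix $\bX_\cS$ under consideration has rank $\min(|\cS|,n)$.
\end{enumerate}
The training covariates are held fixed throughout, and $\E$ averages over $\bx_*$ alone. We write $\bSigma_\cS$ for the principal submatrix of $\bSigma$ indexed by $\cS$, and $\|\cdot\|_F$ for the Frobenius norm.

A linear procedure has fitted values $\bH\by$ and predicts $\bh^\T\by$ at $\bx_*$, where the hat matrix $\bH$ and the hat vector $\bh=\bh(\bx_*)$ do not involve $\by$. By definition,
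\[
\dfR=\trace(\bH)+\frac n2\Bigl(\E\|\bh\|^2-\frac1n\trace(\bH^\T\bH)\Bigr).
\]
Every hat matrix below is an orthogonal projection. Both traces then equal its rank, and
\begin{equation}\label{eq:df}
\dfR=\frac12\,\mathrm{rank}(\bH)+\frac n2\,\E\|\bh\|^2 .
\end{equation}

The least squares coefficients for the subset $\cS$ are $\bX_\cS^+\by$, where
\[
\bX_\cS^+=
\begin{cases}
(\bX_\cS^\T\bX_\cS)^{-1}\bX_\cS^\T, & |\cS|\le n,\\
\bX_\cS^\T(\bX_\cS\bX_\cS^\T)^{-1}, & |\cS|>n.
\end{cases}
\]
The hat matrix $\bX_\cS\bX_\cS^+$ is the orthogonal projection onto the column space of $\bX_\cS$. We denote the resulting value of \eqref{eq:df} by $\dfR(\cS)$ or $\dfR(\bX_\cS)$.

\section{Monotonicity in Subset Regression}\label{sec:mono}

Fix $\cS_1\subsetneq\cS_2$, of sizes $p_1<p_2$. Variables outside $\cS_2$ play no role, so we drop them from $\bx_*$ and put $\bX=\bX_{\cS_2}$. Let $\bL_2=\bX^+$, and let $\bL_1$ be $\bX_{\cS_1}^+$ with a zero row inserted for each variable in $\cS_2\setminus\cS_1$. For $k=1,2$, the model on $\cS_k$ has hat matrix $\bH_k=\bX\bL_k$ and hat vector $\bh_k=\bL_k^\T\bx_*$. Associativity gives the refitting identity
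\begin{equation}\label{eq:refit}
\bL_2\bH_1=(\bL_2\bX)\bL_1 .
\end{equation}

\subsection{Underparameterized Regime}

We begin with the main theorem. It contains Theorem 4.1 of \citet{luan}, which assumes in addition that $\bSigma_{\cS_2}$ is positive definite.

\begin{theorem}\label{thm:main}
If $\cS_1\subsetneq\cS_2$ and $p_2\le n$, then
\begin{equation}\label{eq:gap}
\dfR(\cS_2)-\dfR(\cS_1)=\frac{p_2-p_1}{2}+\frac n2\,\E\|\bh_2-\bh_1\|^2>0 .
\end{equation}
\end{theorem}

\begin{proof}
Here $\bL_2\bX=\bI$, so \eqref{eq:refit} reads $\bL_1=\bL_2\bH_1$. Transposing gives $\bh_1=\bH_1\bh_2$. Since $\bH_1$ is an orthogonal projection, $\|\bh_2\|^2=\|\bh_1\|^2+\|\bh_2-\bh_1\|^2$. Substitute this into \eqref{eq:df}.
\end{proof}

\begin{remark}[The trace inequality]
The original proof rests on a trace inequality \citep[Lemma 4.1]{luan}. We did not use it, but it follows as well. Put $\bD=\bL_2-\bL_1=\bL_2(\bI-\bH_1)$. Then $\bL_2\bL_2^\T-\bL_1\bL_1^\T=\bL_2(\bI-\bH_1)\bL_2^\T=\bD\bD^\T$. Hence, for any positive semi-definite $\bB\in\R^{p_2\times p_2}$ with principal submatrix $\bB_{\cS_1}$,
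\[
\trace[(\bX^\T\bX)^{-1}\bB]-\trace[(\bX_{\cS_1}^\T\bX_{\cS_1})^{-1}\bB_{\cS_1}]=\trace(\bD^\T\bB\bD)\ge0 .
\]
Since $\bL_1$ and $\bL_2$ have different ranks, $\bD\ne\mathbf 0$. The inequality is therefore strict for positive definite $\bB$.
\end{remark}

For a single added variable, the expectation in \eqref{eq:gap} can be evaluated. This recovers Theorem 4.2 of \citet{luan}; see Appendix \ref{app:inc}.

\begin{theorem}\label{thm:inc}
Let $\cS_2=\cS_1\cup\{j\}$, where $j\notin\cS_1$ and $p_2\le n$. Suppose that
\[
\bSigma_{\cS_2}=\begin{pmatrix}\bSigma_{\cS_1}&\mathbf c\\ \mathbf c^\T&\sigma_j^2\end{pmatrix}
\]
is positive definite, and set
\[
\tau=\bigl(\sigma_j^2-\mathbf c^\T\bSigma_{\cS_1}^{-1}\mathbf c\bigr)^{1/2},\qquad
\bzeta=\frac{\bx_{(j)}-\bX_{\cS_1}\bSigma_{\cS_1}^{-1}\mathbf c}{\tau},\qquad
\bC=(\bX_{\cS_1}^+)^\T\bSigma_{\cS_1}\bX_{\cS_1}^+ .
\]
Then
\[
\dfR(\cS_2)-\dfR(\cS_1)=\frac12+\frac n2\cdot\frac{1+\bzeta^\T\bC\bzeta}{\bzeta^\T(\bI-\bH_1)\bzeta}.
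\]
\end{theorem}

The only property of $\bL_1$ used in Theorem \ref{thm:main} is that $\bX\bL_1$ is an orthogonal projection of rank $p_1$. The same proof thus covers linear combinations of variables, which is Theorem 4.3 of \citet{luan}; see Appendix \ref{app:span}.

\begin{theorem}\label{thm:span}
Let $\bX\in\R^{n\times p}$ and $\bU\in\R^{p\times s}$ have full column rank. Consider least squares on $\bX$ with test point $\bx_*$, and on $\bZ=\bX\bU$ with test point $\bU^\T\bx_*$. Then $\dfR(\bZ)\le\dfR(\bX)$, with equality exactly when $s=p$.
\end{theorem}

Because $\bX$ is held fixed, $\bU$ may depend on it, as it does in principal component regression.

\subsection{Overparameterized Regime}

Once the smaller model interpolates, it is the other side of \eqref{eq:refit} that simplifies.

\begin{theorem}\label{thm:over}
Let $\bSigma_{\cS_2}=\sigma_x^2\bI$ with $\sigma_x>0$. If $\cS_1\subsetneq\cS_2$ and $p_1\ge n$, then
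\begin{equation}\label{eq:gapover}
\dfR(\cS_1)-\dfR(\cS_2)=\frac{n\sigma_x^2}{2}\,\|\bL_1-\bL_2\|_F^2\ge0 .
\end{equation}
The inequality is strict if $\bx_{(j)}\ne\mathbf 0$ for some $j\in\cS_2\setminus\cS_1$.
\end{theorem}

\begin{proof}
Here $\bH_1=\bH_2=\bI$, so \eqref{eq:refit} reads $\bL_2=\bP\bL_1$ with $\bP=\bX^\T(\bX\bX^\T)^{-1}\bX$. Since $\bP$ is an orthogonal projection,
\begin{equation}\label{eq:pyth}
\|\bL_1\|_F^2=\|\bL_2\|_F^2+\|\bL_1-\bL_2\|_F^2 .
\end{equation}
Substitute this into \eqref{eq:df}, using $\E\|\bh_k\|^2=\sigma_x^2\|\bL_k\|_F^2$. For the last claim, row $j$ of $\bL_1$ is zero, whereas row $j$ of $\bL_2$ is $\bx_{(j)}^\T(\bX\bX^\T)^{-1}\ne\mathbf 0$.
\end{proof}

This contains Theorem 4.4 of \citet{luan}. Their strictness condition asks that $\bx_{(j)}$ lie outside the null space of the invertible matrix $(\bX_{\cS_1}\bX_{\cS_1}^\T)^{-1}$, which means $\bx_{(j)}\ne\mathbf 0$.

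\begin{remark}[Other linear interpolants]
The derivation of \eqref{eq:gapover} applies to any $\bL_1$ with $\bX\bL_1=\bI$. For isotropic features, $\bL_2$ is therefore the unique minimizer of $\dfR$ among all such coefficient maps. This includes the comparison with limits of gradient descent in Theorem 7.1 of \citet{luan}.
\end{remark}

\begin{remark}[The role of isotropy]
Below the threshold, the projection acts on responses, so the feature covariance is irrelevant. Above it, the projection acts on coefficients, whose size is measured by $\bSigma$, and some assumption is necessary. Take $n=1$, $\bX=(1,t)$ and $\bSigma=\mathrm{diag}(1,v)$. Then
\[
\dfR(\{1,2\})-\dfR(\{1\})=\frac12\Bigl(\frac{1+vt^2}{(1+t^2)^2}-1\Bigr),
\]
which is positive when $0<t^2<v-2$.

The value $2$ is the exact boundary. For any $n\le p_1$, suppose that $\bSigma_{\cS_2}$ is block diagonal, equal to $\sigma_x^2\bI$ on $\cS_1$ and with eigenvalues at most $2\sigma_x^2$ on $\cS_2\setminus\cS_1$. Let $\mathbf N$ consist of the rows of $\bL_2$ indexed by $\cS_2\setminus\cS_1$. These are also rows of $\bL_2-\bL_1$, so \eqref{eq:pyth} gives
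\[
\E\|\bh_2\|^2\le\sigma_x^2\bigl(\|\bL_2\|_F^2+\|\mathbf N\|_F^2\bigr)\le\sigma_x^2\|\bL_1\|_F^2=\E\|\bh_1\|^2 .
\]
Thus $\dfR(\cS_2)\le\dfR(\cS_1)$ still holds.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:main} uses two facts about least squares: the coefficient map of the larger model is a left inverse of its design, and the hat matrix of the smaller model is an orthogonal projection. The second is already needed to write down \eqref{eq:df}.

The argument of \citet{chen} is also only a few lines long once the minimum-norm theorem is granted, and the geometry behind the two proofs is the same. To make it self-contained, one introduces the systems $\bX_{\cS_k}^\T\mathbf z=\bx_{*,\cS_k}$, checks that $\bh_k$ solves the $k$th system, and notes that the solution sets are nested. One then shows that $\bh_1$ is orthogonal to the difference of any two solutions of the first system, and applies Pythagoras' theorem. In our proof, the cancellation $\bL_2\bX\bL_1=\bL_1$ replaces everything before the last step. The same product also handles the overparameterized regime. The rise and fall of $\dfR$ thus have a common explanation: at the interpolation threshold, the trivial projection moves from one side of \eqref{eq:refit} to the other.

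\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:inc}}\label{app:inc}

\begin{proof}
List variable $j$ last, and let $\mathbf e$ be the last standard basis vector of $\R^{p_2}$. The vector
\[
\ba=\frac1\tau\begin{pmatrix}-\bSigma_{\cS_1}^{-1}\mathbf c\\ 1\end{pmatrix}
\quad\text{satisfies}\quad
\bX\ba=\bzeta\quad\text{and}\quad\bSigma_{\cS_2}\ba=\tau\mathbf e .
\]
By A2, $\br=(\bI-\bH_1)\bzeta$ is nonzero. It spans the orthogonal complement of the column space of $\bX_{\cS_1}$ within that of $\bX$, so $\bH_2-\bH_1=\br\br^\T/\|\br\|^2$. Since $\bL_2\bH_k=\bL_k$ for $k=1,2$ and $\bL_2\bzeta=\ba$,
\begin{equation}\label{eq:rankone}
\bL_2-\bL_1=\bL_2(\bH_2-\bH_1)=\frac{(\ba-\bL_1\bzeta)\,\br^\T}{\|\br\|^2}.
\end{equation}
It follows that
\[
\E\|\bh_2-\bh_1\|^2=\frac{(\ba-\bL_1\bzeta)^\T\bSigma_{\cS_2}(\ba-\bL_1\bzeta)}{\|\br\|^2}.
\]
We have $\ba^\T\bSigma_{\cS_2}\ba=\tau\mathbf e^\T\ba=1$, $\ba^\T\bSigma_{\cS_2}\bL_1=\tau\mathbf e^\T\bL_1=\mathbf 0$ and $\bL_1^\T\bSigma_{\cS_2}\bL_1=\bC$. The numerator is therefore $1+\bzeta^\T\bC\bzeta$, and the denominator is $\bzeta^\T(\bI-\bH_1)\bzeta$. Now apply \eqref{eq:gap}.
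\end{proof}

Equation \eqref{eq:rankone} is a form of the column update of \citet{greville}. For $\bSigma=\bI$, the resulting increment is the transposed version of Claim 3 in \citet{nakkiran}.

\subsection{Proof of Theorem \ref{thm:span}}\label{app:span}

\begin{proof}
Take $\bL_2=(\bX^\T\bX)^{-1}\bX^\T$ and $\bL_1=\bU(\bZ^\T\bZ)^{-1}\bZ^\T$. The model on $\bZ$ has hat vector $\bL_1^\T\bx_*$, and its hat matrix $\bH_1=\bX\bL_1$ is an orthogonal projection of rank $s$. The proof of Theorem \ref{thm:main} then gives $\dfR(\bX)-\dfR(\bZ)\ge(p-s)/2$, which is positive for $s<p$. For $s=p$, the matrix $\bU$ is invertible and cancels from $\bL_1$. Hence $\bL_1=\bL_2$, and the two values of $\dfR$ agree.
\end{proof}

\end{document}
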